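\documentclass[fleqn,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cE}{\mathcal{E}}

\title{Network Topology Inference under Partial Observability\\ at a Data-Independent Linear Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a network from smooth signals in the presence of hidden nodes is commonly posed as a convex program. Peng, Tang, Wang and Shen proposed a solver for it, GLOPSS, and stated a linear convergence theorem whose contraction factor is unspecified and depends on the data. We show that the same program can be solved at a linear rate that does not depend on the data. With $o$ observed nodes, our main algorithm divides its bound on the distance to the solution by $o$ in every iteration, at an expected cost of $o^2\operatorname{polylog}(o)$ arithmetic operations. Accuracy $\varepsilon$ therefore costs $o^2\operatorname{polylog}(o)\log(1/\varepsilon)$, uniformly over all signals, all regularization parameters and all $\varepsilon\le 1/2$. The dependence on $o$ is optimal up to the logarithmic factors. We also give a tuning-free first-order method that costs $\cO(o^2)$ per iteration and converges from any nonnegative starting point at an explicit, dimension-free rate. Both results cover column-sparse and low-rank regularization, separately or together. Finally, we prove that no admissible choice of step sizes gives GLOPSS a data-independent or a dimension-free contraction factor.
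\end{abstract}

\noindent\textbf{Keywords:} graph learning, hidden nodes, linear convergence, minimum-cost flow

\section{Introduction}\label{sec:intro}
In many applications the network behind a data set is unknown and has to be estimated from signals recorded at its nodes. A standard approach selects a graph on which the signals are smooth \cite{dong,kalofolias}. The model of Kalofolias \cite{kalofolias} combines the Dirichlet energy with a quadratic penalty on the weights and a logarithmic barrier on the degrees. For this model, Saboksayr and Mateos \cite{saboksayr} obtained a global sublinear rate, and Wang, Yao and So \cite{wang} obtained a linear rate from an error bound.

When only $o$ of the nodes are observed, the remaining nodes also contribute to the energy. Buciulea, Rey and Marques \cite{buciulea} represent their contribution by a low-rank or column-sparse matrix. Peng, Tang, Wang and Shen \cite{peng} solve the resulting program by GLOPSS, a four-block linearized ADMM. Their main result \cite[Theorems 1 and 3]{peng} states that the distance to the solution set contracts by some factor $\varrho<1$ per iteration. As in \cite{wang}, the factor comes from an error-bound constant that is not estimated, so no running time follows.\footnote{The rate in \cite[Theorem 4]{peng} involves $\sigma_{\min}(\mathbf A^T\mathbf A)$ for the constraint matrix $\mathbf A$. This number is zero, since $\mathbf A$ has more columns than rows. None of our proofs uses the convergence theorems of \cite{peng}.}

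The program turns out to be a convex flow problem, so general flow algorithms are a second point of comparison. Chen et al.\ \cite[Theorem 10.13]{chen} solve convex flow problems in almost-linear time, provided that the costs and the inverse accuracy are quasi-polynomially bounded. Linear minimum-cost flow takes nearly linear time on dense graphs \cite{brand} and, by a recent preprint, on all graphs \cite{nearlinear}. These bounds grow with the logarithm of the size of the data. V\'egh \cite{vegh} avoids such a dependence for a class of convex costs, but needs exact oracles and a running time far above linear. To our knowledge, no earlier result for this graph learning problem combines nearly linear work, a single factor $\log(1/\varepsilon)$ at every accuracy, and independence of the data.

\begin{table}[t]
\centering\small
\caption{Guarantees for log-degree graph learning. Here $\bar\ell$ is one plus the mean normalized squared distance to the nearest neighbor, and $\tO$ hides only a power of $\log o$. The first three methods were designed for full observations.}
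\label{tab:compare}
\begin{tabular}{llll}
\toprule
Algorithm & Cost per iteration & Convergence & Work for accuracy $\varepsilon$\\
\midrule
Primal--dual \cite{kalofolias} & $\cO(o^2)$ & no rate & not quantified\\
FDPG \cite{saboksayr} & $\cO(o^2)$ & sublinear & polynomial in $1/\varepsilon$\\
pADMM-GL \cite{wang} & $\cO(o^2)$ & linear, unspecified factor & not quantified\\
GLOPSS \cite{peng} & $\cO(o^2)$ or $\cO(o^3)$ & linear, unspecified factor & not quantified\\
\midrule
Algorithm \ref{alg:path} & $\tO(o^2)$ & linear, factor $1/o$ & $\tO(o^2\log(1/\varepsilon))$\\
Algorithm \ref{alg:cd} (first-order) & $\cO(o^2)$ & linear, factor $e^{-1/(4\bar\ell)}$ & $\cO(o^2\bar\ell\log(o/\varepsilon))$\\
\bottomrule
\end{tabular}
\end{table}

Our contributions, compared with earlier work in Table \ref{tab:compare}, are the following.
\begin{itemize}
\item[$1)$] We eliminate the hidden-node variables exactly (Proposition \ref{prop:reduce}). In particular, the low-rank model needs no singular value decomposition.
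\item[$2)$] We obtain linear convergence with factor $1/o$ at nearly linear cost per iteration (Theorem \ref{thm:main}). The factor, the initial error and the cost are all bounded independently of the data. The main tool is a refinement step that handles edge weights of arbitrarily different magnitudes through one linear flow problem with small integer data.
\item[$3)$] Among first-order methods with $\cO(o^2)$ cost per iteration, we obtain an explicit dimension-free rate from any nonnegative starting point (Theorem \ref{thm:cd}).
\item[$4)$] We show that a sharper analysis of GLOPSS could not give these rates. On instances with $\bar\ell=1+R$, its contraction factor is at least $1-4/((o-1)R^2)$ (Theorem \ref{thm:lower}). We also show that $\Omega(o^2)$ distances must be read (Proposition \ref{prop:query}).
\end{itemize}

Several ingredients are borrowed. Comparing points of a barrier path and grouping variables by scale follow Vavasis and Ye \cite{vavasis}. Contraction of arcs that carry much flow is classical \cite{orlin}, as is piecewise linear approximation of separable convex costs \cite{hochbaum}. We use tree potentials as in \cite{kelner} and iterative refinement in the spirit of \cite{adil}. Algorithm \ref{alg:cd} and its Lyapunov analysis adapt accelerated coordinate descent \cite{lee,fercoq,lin,allenzhu}. What makes that technique applicable here is an a priori lower bound on the optimal degrees.

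\textbf{\textit{Synopsis:}} Section \ref{sec:form} states the problem. Section \ref{sec:alg} reformulates it and develops the two algorithms, and Section \ref{sec:conv} gives their convergence guarantees. Section \ref{sec:compare} contains the lower bounds and Section \ref{sec:concl} concludes. Proofs are in the Appendix.

\section{Problem Formulation}\label{sec:form}
\subsection{Notations}
Inequalities, quotients and logarithms of vectors are entrywise, and $\|\cdot\|$ is the Euclidean norm. For a matrix, $\|\cdot\|_*$ is the nuclear norm and $\|\cdot\|_{2,1}$ is the sum of the column norms. We write $[t]_+=\max\{t,0\}$ and $\omega(t)=t-1-\log t\geq0$.

A \emph{circulation} on a directed graph is a real vector on the arcs that conserves flow at every node. A \emph{tension} assigns to each arc the potential of its head minus the potential of its tail, for some node potentials. Circulations and tensions are orthogonal complements. A \emph{linear flow problem} asks for a circulation of minimum linear cost subject to $0\le\xi_a\le u_a$ on each arc $a$.

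As in the per-iteration counts of \cite{kalofolias,wang,peng}, we count operations on real numbers. We use only $+,-,\times,\div$, square roots, comparisons and random sampling. All constants in $\cO(\cdot)$ are absolute, and $\tO(\cdot)$ hides only a fixed power of $\log o$.

\subsection{Topology Inference under Partial Observations}
Let $\mathbf X_{\mathcal O}\in\mathbb R^{o\times n}$ hold $n$ signals on the $o\geq2$ observed nodes. Let $\cE$ be a set of $p$ candidate node pairs that covers every node. In \cite{peng}, $\cE$ consists of all pairs; smaller sets are used in \cite{perraudin}. For $e=\{i,j\}\in\cE$, let $z_e$ be the squared distance between rows $i$ and $j$ of $\mathbf X_{\mathcal O}$. We regard $\z\ge\mathbf 0$ as the input. The matrix $\bB\in\{0,1\}^{o\times p}$ maps edge weights to degrees, and $\bB_e$ is its column for $e$. Throughout,
\[
N:=2p+2o,
\]
so that $N=o^2+o$ when all pairs are candidates.

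For $\alpha,\beta>0$ and $\gamma_*,\gamma_{2,1}\geq0$, put $\Gamma(\bK)=\gamma_*\|\bK\|_*+\gamma_{2,1}\|\bK\|_{2,1}$. Problem (7) of \cite{peng}, with both penalties allowed, is
\begin{equation}\label{eq:P}
\begin{aligned}
&\min_{\w\in\mathbb R^p,\ \bK\in\mathbb R^{o\times o},\ r\in\mathbb R}\ P(\w,\bK,r):=\tfrac12\z^T\w+2\tr\bK+r-\alpha\mathbf 1^T\log(\bB\w)+\beta\|\w\|^2+\Gamma(\bK)\\
&\qquad\text{s.t.}\quad \w\geq\mathbf 0,\quad r\geq0,\quad \tfrac12\z^T\w+2\tr\bK+r\geq0 .
\end{aligned}
\end{equation}
Here $\w$ contains the weights among the observed nodes, while $\bK$ and $r$ account for the hidden nodes. Let $P^*$ be the optimal value.

GLOPSS works with an equivalent form in four blocks $(\mathbf p_1,\dots,\mathbf p_4)=(\w,\mathbf u,\operatorname{vec}\bK,\mathbf v)$, where $\mathbf v\in\mathbb R^2$ and $v_1=r$. It minimizes the sum of
\[
f_1=\tfrac12\z^T\w+\beta\|\w\|^2\ \ (\w\ge\mathbf 0),\quad f_2=-\alpha\mathbf 1^T\log\mathbf u,\quad f_3=2\tr\bK+\Gamma(\bK),\quad f_4=v_1\ \ (\mathbf v\ge\mathbf 0)
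\]
subject to
\begin{equation}\label{eq:split}
\sum_{j=1}^4\bM_j\mathbf p_j:=\begin{bmatrix}\frac12\z^T\w+2\tr\bK+v_1-v_2\\ \bB\w-\mathbf u\end{bmatrix}=\mathbf 0 .
\end{equation}
The Lagrangian is $\sum_jf_j-\bm\lambda^T\sum_j\bM_j\mathbf p_j$ with $\bm\lambda=(\lambda_1,\bm\lambda_2)\in\mathbb R\times\mathbb R^o$. We write $\y=(\mathbf p_1,\dots,\mathbf p_4,\bm\lambda)$.

\section{Proposed Optimization Framework}\label{sec:alg}
\subsection{Problem Reformulation}
Define
\[
\theta:=\min\Big\{1,\frac{\gamma_*+\gamma_{2,1}}2\Big\},\qquad \mathbf c:=\frac{\theta\z}{\sqrt{8\alpha\beta}},\qquad \ell_i:=1+\min_{e\ni i}c_e,
\]
and consider the normalized problem
\begin{equation}\label{eq:F}
\min_{\x\geq\mathbf 0}\ F(\x):=\mathbf c^T\x+\tfrac12\|\x\|^2-\mathbf 1^T\log(\bB\x).
\end{equation}
By strong convexity it has a unique minimizer $\x^*$. Put $F^*=F(\x^*)$ and $\mathbf d^*=\bB\x^*$. To each $\x\geq\mathbf 0$ with $\bB\x>\mathbf 0$ we attach
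\begin{equation}\label{eq:lift}
\w=\sqrt{\frac{\alpha}{2\beta}}\,\x,\qquad r=0,\qquad
\bK=\begin{cases}\mathbf 0,&\theta=1,\\ -\dfrac{\z^T\w}{4o}\,\mathbf I,&\theta<1.\end{cases}
\end{equation}
We complete this to a vector $\y(\x)$ by taking $v_1=0$, solving \eqref{eq:split} for $\mathbf u$ and $v_2$, and setting $\bm\lambda=(1-\theta,\alpha/\mathbf u)$. The next proposition is proved in Appendix \ref{app:reduce}.

\begin{prop}\label{prop:reduce}
The point \eqref{eq:lift} is feasible for \eqref{eq:P}. Every solution of \eqref{eq:P} has weights $\w^*=\sqrt{\alpha/(2\beta)}\,\x^*$, and
\begin{equation}\label{eq:gap}
\frac{P(\w,\bK,0)-P^*}{\alpha}=F(\x)-F^*\geq\frac12\|\x-\x^*\|^2+\sum_{i=1}^o\omega\Big(\frac{(\bB\x)_i}{d_i^*}\Big).
\end{equation}
The vector $\y(\x^*)$ is a KKT point of the four-block form. Moreover,
\begin{equation}\label{eq:apriori}
d_i^*\geq1/\ell_i\quad\text{for all }i,\qquad \mathbf c^T\x^*+\|\x^*\|^2=o .
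\end{equation}
\end{prop}

\begin{remark}
Problem \eqref{eq:F} is the fully observed model of \cite{kalofolias}, where the removal of $\alpha$ and $\beta$ by rescaling also originates. Thus the hidden-node terms in \eqref{eq:P} affect the learned weights only by multiplying the distances by $\theta$.
\end{remark}

\subsection{Algorithmic Development}\label{sec:dev}
For $0<\mu\leq1$ and $\x>\mathbf 0$, let $F_\mu(\x)=F(\x)-\mu\mathbf 1^T\log\x$. Denote its minimizer by $\x(\mu)$, and put $\Delta_\mu(\x)=F_\mu(\x)-F_\mu(\x(\mu))$. None of the constants in the following estimates involves $\mathbf c$. The proof is in Appendix \ref{app:path}.

\begin{lem}\label{lem:path}
Let $x^0_e=1/(1+c_e)$ for $e\in\cE$. Then:
\begin{itemize}
\item[(a)] $\x^0\leq\x(1)\leq4\x^0$ and $\Delta_1(\x^0)\leq N$;
\item[(b)] $F(\x)-F^*\leq2\Delta_\mu(\x)+N\mu$ for all $\x>\mathbf 0$;
\item[(c)] $N^{-2}\x(\mu)\leq\x(\mu/N)\leq N\x(\mu)$.
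\end{itemize}
\end{lem}

We will divide $\mu$ by $N$ in each iteration and minimize $F_\mu$ as a flow problem. The network has nodes $0,1,\dots,o,1',\dots,o'$. It has \emph{degree arcs} $0\to i$ and $i'\to0$ for each observed node $i$, and \emph{pair arcs} $i\to j'$ and $j\to i'$ for each $\{i,j\}\in\cE$. It is connected and has $N$ arcs. Let $\bxi(\x)$ be the circulation that equals $x_e$ on both pair arcs of $e$ and $(\bB\x)_i$ on both degree arcs of $i$. With the arc costs
\[
C_a(t)=\frac{c_et+t^2/2}{\mu}-\log t\quad\text{(pair arcs of $e$)},\qquad C_a(t)=-\frac{\log t}{\mu}\quad\text{(degree arcs)},
\]
we have $\sum_aC_a(\xi_a(\x))=(2/\mu)F_\mu(\x)$.

Given the current iterate $\x^k>\mathbf 0$, put $\bar\bxi=\bxi(\x^k)$ and $H=8N^2$. Let $\varphi_a$ equal $C_a$ on $I_a=[\bar\xi_a/H,H\bar\xi_a]$, and continue it to $\mathbb R$ by the second-order Taylor polynomials at the two endpoints. The second derivative of $C_a$ is a nonnegative constant plus a positive multiple of $t^{-2}$. Hence
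\begin{equation}\label{eq:curv}
\nu_a\leq\varphi_a''(t)\leq\kappa\nu_a\quad(t\in\mathbb R),\qquad\text{where }\ \nu_a:=C_a''(\bar\xi_a)/H^2,\quad\kappa:=H^4 .
\end{equation}

\subsection{Circulation Subproblem}
The subproblem is to minimize $\Phi(\bxi)=\sum_a\varphi_a(\xi_a)$ over all circulations. Let $\Phi^*$ be the minimum. By \eqref{eq:curv}, the curvature on a single arc varies only by a polynomial factor. The ratios $\nu_a/\nu_{a'}$ between different arcs, however, admit no bound in terms of $N$: they depend on $\mathbf c$ and can diverge as $\mu\to0$. The next lemma makes these ratios irrelevant.

\begin{lem}\label{lem:refine}
There is a procedure \textsc{Refine} that takes a circulation $\bxi$ and a number $G>0$ with $\Phi(\bxi)-\Phi^*\leq G$, and returns a circulation $\bxi^+$ with
\[
\Phi(\bxi^+)-\Phi^*\leq\tfrac{15}{16}G .
\]
It uses $\cO(N\log^2N)$ operations and solves one linear flow problem. That problem is on a simple directed graph with $\cO(o\log N)$ nodes and $\cO(N\log N)$ arcs, and has integer costs and capacities of magnitude $N^{\cO(1)}$.
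\end{lem}

The procedure, given in Appendix \ref{app:refine}, sorts the arcs into overlapping windows according to how far their flow may have to move. For each window it contracts the arcs of larger scale and deletes those of smaller scale. The rescaled windows together form one flow problem with polynomially bounded data. Each arc lies in at most two windows, so the window solutions can be combined at the loss of a constant factor. Algorithm \ref{alg:path} is the complete method.

\begin{algorithm}[ht]
\caption{Graph learning by multiscale flow refinement}\label{alg:path}
\begin{algorithmic}[1]
\STATE set $x_e^0=1/(1+c_e)$ for all $e\in\cE$
\FOR{$k=0,1,2,\dots$}
\STATE set $\mu=N^{-k-1}$ and form $\Phi$ from $\x^k$ as in Section \ref{sec:dev}
\STATE $\bxi\leftarrow\bxi(\x^k)$, \ $G\leftarrow8N^2$
\WHILE{$G>1/6$}
\STATE $\bxi\leftarrow\textsc{Refine}(\bxi,G)$, \ $G\leftarrow15G/16$
\ENDWHILE
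\STATE let $x_e^{k+1}$ be the mean of $\bxi$ over the two pair arcs of $e$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{First-Order Variant}
By \eqref{eq:apriori}, the degree barrier can be linearized below $1/\ell_i$ without moving the solution. Let
\[
h_i(t)=\begin{cases}-\log t,&t\geq1/\ell_i,\\ 1+\log\ell_i-\ell_it,&t<1/\ell_i.\end{cases}
\]
This function is convex, and $h_i'(t)=-1/\max\{t,1/\ell_i\}$ is $\ell_i^2$-Lipschitz. For $e=\{i,j\}$ put
\[
s_e:=\ell_i+\ell_j\geq2,\qquad S:=\sum_{e\in\cE}s_e,\qquad\bar\ell:=\frac{S}{2p}.
\]
When all pairs are candidates, $\bar\ell$ is the mean of the $\ell_i$. Algorithm \ref{alg:cd} updates one edge per step and has no free parameter. One \emph{iteration} consists of $p$ steps.

\begin{algorithm}[ht]
\caption{Graph learning by accelerated edge updates}\label{alg:cd}
\begin{algorithmic}[1]
\STATE choose any $\x\geq\mathbf 0$ and set $\q=\bB\x$
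\LOOP
\STATE $\bar\q\leftarrow(1-1/S)\q+\bB\x/S$
\STATE draw $e=\{i,j\}$ with probability $s_e/S$ and set $g_e=h_i'(\bar q_i)+h_j'(\bar q_j)$
\STATE $\tilde x_e\leftarrow\big[2(s_e-1)x_e-c_e-g_e\big]_+\big/(2s_e-1)$
\STATE $\q\leftarrow\bar\q+(\tilde x_e-x_e)\bB_e/s_e$, \ then $x_e\leftarrow\tilde x_e$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Computational Complexity}\label{sec:cost}
We use two published results. Both concern a directed graph with $n_0$ nodes, $m_0$ arcs and polynomially bounded integer data.
\begin{itemize}
\item A minimum-cost maximum flow can be computed with high probability in $(m_0+n_0^{3/2})\operatorname{polylog}(n_0)$ time; negative costs are allowed \cite[Theorem 1.4]{brand}.
\item A Las Vegas algorithm returns a shortest-path tree from a given source, or a negative cycle, in expected time $m_0\operatorname{polylog}(n_0)$ \cite[Theorem 1.1]{bernstein}.
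\end{itemize}
A linear flow problem is the case of the first result in which the maximum flow value is zero. A feasible circulation is optimal exactly when its residual graph has no negative cycle, which the second result tests after adding a dummy source. Repeating until the output is feasible and passes this test, we solve the problem in Lemma \ref{lem:refine} exactly in expected time $\tO(p+o^{3/2})$. An iteration of Algorithm \ref{alg:path} calls \textsc{Refine} $\cO(\log N)$ times, so its expected cost is also $\tO(p+o^{3/2})$.

For Algorithm \ref{alg:cd}, store $\bB\x$, and store $\q-\bB\x$ as a scalar times a vector. Line 3 multiplies the scalar by $1-1/S$. Line 6 changes two entries of each stored vector. Sampling takes constant time by the alias method after $\cO(p)$ preprocessing. An iteration therefore costs $\cO(p)$ operations.

\section{Convergence Analysis}\label{sec:conv}
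\subsection{Global Linear Convergence at a Data-Independent Rate}
The following is our main result. It is proved in Appendix \ref{app:main}.

\begin{thm}\label{thm:main}
Let $\z\geq\mathbf 0$, $\alpha,\beta>0$ and $\gamma_*,\gamma_{2,1}\geq0$ be arbitrary. Let $(\w^k,\bK^k,0)$ be obtained by \eqref{eq:lift} from the $k$-th iterate of Algorithm \ref{alg:path}. This point is feasible for \eqref{eq:P}, and for every $k\geq0$,
\begin{equation}\label{eq:main}
\frac\beta\alpha\|\w^k-\w^*\|^2+\sum_{i=1}^o\omega\Big(\frac{(\bB\w^k)_i}{(\bB\w^*)_i}\Big)\leq\frac{P(\w^k,\bK^k,0)-P^*}{\alpha}\leq3N^{1-k}.
\end{equation}
Each iteration takes $\tO(p+o^{3/2})$ expected operations. In particular, when all pairs are candidates,
\[
\|\w^k-\w^*\|\leq\sqrt{3\alpha/\beta}\;o^{1-k}\qquad(k\geq1),
\]
and for every $\varepsilon\in(0,1/2]$ a feasible point with $P-P^*\leq\alpha\varepsilon$ is found in $\tO(o^2\log(1/\varepsilon))$ expected operations.
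\end{thm}

\begin{remark}
The factors $\alpha$ and $\sqrt{\alpha/\beta}$ only fix the units of $P$ and $\w$. The second term in \eqref{eq:main} controls the \emph{relative} error of every degree, however small that degree is. The bound holds on every run; only the running time is random. It is a geometric bound on the error from a prescribed starting point, whereas \cite[Theorem 3]{peng} is phrased as a one-step contraction. Since $\y(\cdot)$ is smooth near $\x^*$, the full primal--dual vector $\y(\x^k)$ converges to a KKT point at the same geometric rate.
\end{remark}

\begin{remark}
Any exact flow solver can be used in \textsc{Refine}. The preprint \cite{nearlinear} gives expected time $(m_0+n_0)\operatorname{polylog}(n_0)$ for polynomially bounded integer data. With it the term $o^{3/2}$ disappears, and the total cost is $\tO(p\log(1/\varepsilon))$ for every candidate set. Theorem \ref{thm:main} itself does not rely on \cite{nearlinear}.
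\end{remark}

A data-independent rate can also be reached by gradient steps alone, although with a large exponent. The proof is in Appendix \ref{app:grad}.

\begin{prop}\label{prop:grad}
The inner loop of Algorithm \ref{alg:path} can be replaced by one spanning tree computation and $\cO(N^{10}\log N)$ deterministic gradient steps, each costing $\cO(N)$ operations. The bound \eqref{eq:main} remains valid.
\end{prop}

\subsection{A Dimension-Free Rate for the First-Order Variant}
Define
\[
D(\q)=\sum_{i=1}^o\big[h_i(q_i)-h_i(d_i^*)-h_i'(d_i^*)(q_i-d_i^*)\big]\geq0,\qquad V(\x,\q)=\|\x-\x^*\|^2+D(\q).
\]
Let $\x^k$ and $V_k$ be the values of $\x$ and $V$ after $k$ iterations of Algorithm \ref{alg:cd}. The next theorem is proved in Appendix \ref{app:cd}.

\begin{thm}\label{thm:cd}
For all data and every starting point $\x\geq\mathbf 0$, each step of Algorithm \ref{alg:cd} multiplies $V$ by at most $1-1/S$ in conditional expectation. Consequently,
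\[
\mathbb E\|\x^k-\x^*\|^2\leq\mathbb EV_k\leq e^{-k/(2\bar\ell)}\,V_0 .
\]
For the starting point $\mathbf 0$ we have $V_0\leq2N$. Then $\mathbb E\|\x^k-\x^*\|^2\leq\varepsilon$ after $\cO(p\bar\ell\log(o/\varepsilon))$ operations, for every $\varepsilon\in(0,1/2]$.
\end{thm}

\begin{remark}
When all pairs are candidates, the rate depends only on the mean of the normalized nearest-neighbor distances. For every $\varrho>e^{-1/(4\bar\ell)}$, the sum $\sum_k\varrho^{-2k}\|\x^k-\x^*\|^2$ has finite expectation. Hence the iterates also converge almost surely at rate $\varrho$.
\end{remark}

\section{Comparison with GLOPSS}\label{sec:compare}
Our comparison is analytic; we report no numerical experiments. We take GLOPSS in the form analyzed in the proof of \cite[Theorem 2]{peng}. With penalty $\rho>0$ and step sizes $\tau_j>0$, one iteration $\y\mapsto\y^+$ computes, for $j=1,\dots,4$,
\begin{equation}\label{eq:glopss}
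\mathbf p_j^+=\operatorname{prox}_{(\tau_j/\rho)f_j}\Big(\mathbf p_j-\tau_j\bM_j^T\Big(\sum_{l<j}\bM_l\mathbf p_l^++\sum_{l\geq j}\bM_l\mathbf p_l-\frac{\bm\lambda}\rho\Big)\Big),
\end{equation}
and then $\bm\lambda^+=\bm\lambda-\rho\sum_j\bM_j\mathbf p_j^+$. Theorem 3 of \cite{peng} assumes $\tau_j<1/\sigma_{\max}^2(\bM_j)$. The following two results are proved in Appendices \ref{app:lower} and \ref{app:query}. In both, all pairs are candidates, $\alpha=1$, $\beta=1/2$ and $\gamma_*+\gamma_{2,1}>2$. Thus $\w=\x$ and $\mathbf c=\z/2$.

\begin{thm}\label{thm:lower}
For every even $o\geq4$ and every $R\geq2$ there are signals with $\bar\ell=1+R$ and a unique KKT point $\y^*$ for which the following holds. Let $\rho,\tau_1,\dots,\tau_4>0$ with $\tau_1<1/\sigma_{\max}^2(\bM_1)$. Suppose that, in some norm $|\cdot|$, we have $|\y^+-\y^*|\leq\varrho|\y-\y^*|$ for all $\y$ near $\y^*$ with $\w,\mathbf v\geq\mathbf 0$. Then
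\[
\varrho\geq1-\frac{4}{(o-1)R^2}.
\]
\end{thm}

On these instances, no such contraction estimate can certify that GLOPSS halves the error in fewer than $\Omega(oR^2)$ iterations, that is, $\Omega(o^3R^2)$ operations. Algorithm \ref{alg:cd} halves its error bound in $\cO(o^2R)$ operations, and Algorithm \ref{alg:path} does so in $\tO(o^2)$. The exponent $2$ cannot be lowered.

\begin{prop}\label{prop:query}
Let $o\geq12$. Suppose that an algorithm accesses the signals only through entries of $\z$ and, for all signals, outputs $\w$ with $\|\w-\w^*\|\leq1/4$ with probability at least $2/3$. Then on some input it reads $\Omega(o^2)$ entries in expectation.
\end{prop}

\section{Conclusion}\label{sec:concl}
The partially observed graph learning problem \eqref{eq:P} can be solved at a linear rate that is uniform over all data, with work per iteration nearly linear in the number of node pairs. A simple first-order method attains an explicit dimension-free rate. GLOPSS has neither kind of contraction factor.

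Our bounds count arithmetic operations rather than bit operations, and they concern optimization error rather than statistical recovery. Algorithm \ref{alg:path} has large constants and is meant as a complexity result. Two questions remain open: (1) whether the polylogarithmic factor in Theorem \ref{thm:main} can be removed, and (2) whether a method as simple as Algorithm \ref{alg:cd} can have a rate independent of both $o$ and $\bar\ell$.

\appendix
\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\subsection{Proof of \textit{Proposition \ref{prop:reduce}}}\label{app:reduce}
\textit{Proof}. Both $\|\bK\|_*$ and $\|\bK\|_{2,1}$ are at least $|\tr\bK|$, with equality for multiples of $\mathbf I$. Hence
\begin{equation}\label{eq:trace}
\Gamma(\bK)\geq(\gamma_*+\gamma_{2,1})|\tr\bK|\geq-2\theta\tr\bK .
\end{equation}
Fix $\w\geq\mathbf 0$ and put $a=\frac12\z^T\w\geq0$. For feasible $(\bK,r)$, the number $v=a+2\tr\bK+r$ is nonnegative, so
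\[
v+\Gamma(\bK)\geq\theta v-2\theta\tr\bK=\theta(a+r)\geq\theta a .
\]
The choice \eqref{eq:lift} is feasible and attains this bound. Indeed, $(v,\Gamma)=(a,0)$ if $\theta=1$, and $(v,\Gamma)=(0,\theta a)$ if $\theta<1$. Minimizing $P$ over $(\bK,r)$ therefore leaves
\begin{equation}\label{eq:reduced}
\tfrac\theta2\z^T\w+\beta\|\w\|^2-\alpha\mathbf 1^T\log(\bB\w)=\alpha F(\x)-\tfrac{\alpha o}{2}\log\tfrac{\alpha}{2\beta}.
\end{equation}
This gives the formula for $\w^*$ and the equality in \eqref{eq:gap}. The difference between the two sides of the inequality in \eqref{eq:gap} is $\nabla F(\x^*)^T(\x-\x^*)$, which is nonnegative.

To see that $\y(\x^*)$ is a KKT point, we check that each block minimizes the Lagrangian. For $\w$ this is the optimality condition of \eqref{eq:reduced}, and for $\mathbf u$ it is $\bm\lambda_2=\alpha/\mathbf u$. The remaining terms are $2\theta\tr\bK+\Gamma(\bK)$ and $\theta v_1+(1-\theta)v_2$. Both are nonnegative on their domains and vanish at $\y(\x^*)$.

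Finally, the optimality condition of \eqref{eq:F} is
\begin{equation}\label{eq:kkt}
x_e^*=\big[1/d_i^*+1/d_j^*-c_e\big]_+,\qquad e=\{i,j\}.
\end{equation}
Multiplying by $x_e^*$ and summing over $e$ gives $\|\x^*\|^2=o-\mathbf c^T\x^*$. If $d_i^*\geq1$, then $d_i^*\geq1/\ell_i$. Otherwise $1>d_i^*\geq x_e^*\geq1/d_i^*-c_e$ for every $e\ni i$, which gives the same conclusion. $\hfill\square$

\subsection{Proof of \textit{Lemma \ref{lem:path}}}\label{app:path}
\textit{Proof}. (a) Let $\x=\x(1)$ and $\mathbf d=\bB\x$. Stationarity gives
\[
x_e(c_e+x_e)=1+x_e/d_i+x_e/d_j\in[1,3].
\]
The function $s\mapsto s(c_e+s)$ is increasing for $s>0$. With $t=x_e^0\le1$, its value at $t$ is $1-t+t^2\leq1$, and its value at $4t$ is $4-4t+16t^2>3$. Hence $\x^0\leq\x\leq4\x^0$. Passing from $\x$ to $\x^0$ does not increase the linear and quadratic terms of $F_1$. It increases each of the $p+o$ logarithmic terms by at most $\log4<2$. Thus $\Delta_1(\x^0)\leq N$.

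(b) The point $\x'=(\x+\x^*)/2$ satisfies $\x'\geq\x/2$. By convexity of $F$,
\[
F_\mu(\x(\mu))\leq F_\mu(\x')\leq F_\mu(\x)-\tfrac12(F(\x)-F^*)+\mu p\log2 .
\]
Rearranging and using $2p\log2\leq N$ proves the claim.

(c) Put $\mu'=\mu/N$, $\x=\x(\mu)$ and $\x'=\x(\mu')$. Then $\nabla F(\x)=\mu/\x$ and $\nabla F(\x')=\mu'/\x'$. Monotonicity of $\nabla F$ gives
\[
\sum_{e}\Big(\mu\frac{x_e'}{x_e}+\mu'\frac{x_e}{x_e'}\Big)\leq p(\mu+\mu')\leq N\mu .
\]
All terms are positive, so $x_e'/x_e\leq N$ and $x_e/x_e'\leq N^2$. $\hfill\square$

\subsection{Proof of \textit{Lemma \ref{lem:refine}}}\label{app:refine}
We first treat problems that have a single scale.

\begin{lem}\label{lem:linear}
Consider a directed multigraph with $M$ arcs, in which $n_1$ nodes meet an arc that is not a loop. For each arc let $0<u_a\leq1$, and let $\psi_a$ be convex and $L$-Lipschitz on $[-u_a,u_a]$, with $\psi_a(0)=0$ and with a derivative computable in $\cO(1)$ operations. Let $\Psi^*$ be the minimum of $\Psi(\bm\eta)=\sum_a\psi_a(\eta_a)$ over circulations with $|\eta_a|\leq u_a$. For $0<\delta\leq1/2$, a feasible $\bm\eta$ with
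\[
\Psi(\bm\eta)\leq\tfrac14\Psi^*+\delta L
\]
can be found with $\cO(MJ^2)$ operations and one linear flow problem, where $J=\cO(\log(M/\delta))$. That problem is on a simple graph with $\cO(n_1J)$ nodes and $\cO(MJ)$ arcs, and has integer data of magnitude $(M/\delta)^{\cO(1)}$.
\end{lem}

\textit{Proof}. Divide the costs by $L$, so that $L=1$. Let $J$ be the least positive integer with $9M^2(J+1)2^{-J}\leq\delta$.

Replace each arc by a forward and a backward arc, with costs $\psi_a(t)$ and $\psi_a(-t)$ on $[0,u_a]$. The new optimal value is at most $\Psi^*$. Opposite flows $t,t'\geq0$ can be cancelled at no extra cost, because convexity gives $\psi_a(t-t')+\psi_a(0)\leq\psi_a(t)+\psi_a(-t')$. The total capacity is at most $2M$.

For a convex $1$-Lipschitz function $\psi$ on $[0,u]$ with $\psi(0)=0$, define $\hat\psi$ as follows. Cut $[0,u]$ at $u2^{-J},\dots,u/4,u/2$. Let $\hat\psi(0)=0$, and on each of the $J+1$ pieces let the slope of $\hat\psi$ be the left derivative $\psi'_-$ at the right endpoint. Then $\hat\psi$ is convex and $1$-Lipschitz, and $\hat\psi\geq\psi$. Its slope at $t\le u/2$ is at most $\psi_-'(2t)$ if $t>u2^{-J-1}$, and at most $\psi_-'(2t)+2$ otherwise. Integration gives
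\begin{equation}\label{eq:dyadic}
\hat\psi(t/2)\leq\tfrac12\psi(t)+u2^{-J}\qquad(0\leq t\leq u).
\end{equation}

Apply this operation to every arc. Next, merge all arcs with the same tail and head into one arc, whose cost is that of the cheapest way to split a flow among them. This cost is found by sorting the linear pieces by slope, and it is again convex and $1$-Lipschitz. Apply the operation once more to the merged arcs. Finally, represent each linear piece by its own arc. We obtain a linear flow problem with at most $2M(J+1)$ arcs, costs in $[-1,1]$ and total capacity at most $2M$. Each of its feasible circulations maps back to a feasible $\bm\eta$ of no larger cost. Halving an optimal circulation twice and using \eqref{eq:dyadic} shows that its optimal value is at most $\frac14\Psi^*+3M2^{-J}$.

Now round capacities down and costs up to multiples of $2^{-J}$. To bound the loss, decompose an optimal circulation into at most $2M(J+1)$ simple directed cycles, each with at most $2M$ arcs. Round the value of each cycle down to a multiple of $2^{-J}$. The result respects the rounded capacities, and its cost has changed by at most $4M^2(J+1)2^{-J}$. Rounding the costs adds at most $2M2^{-J}$. An optimum of the rounded problem thus maps back to a feasible $\bm\eta$ with
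\[
\Psi(\bm\eta)\leq\tfrac14\Psi^*+\big(5M+4M^2(J+1)\big)2^{-J}\leq\tfrac14\Psi^*+\delta .
\]
Multiplying the data by $2^J$ makes them integers of magnitude at most $2M2^J$.

It remains to make the graph simple. Saturate the loops of negative cost, then remove all loops and isolated nodes. Give each remaining node $J+1$ exit copies and $J+1$ entry copies. Add arcs from the node to its exit copies and from its entry copies to the node, with cost zero and capacity $2M2^J$. Attach the $j$-th piece of each merged arc to the $j$-th exit copy of its tail and the $j$-th entry copy of its head. The resulting graph has the stated size. Sorting, and rounding by bisection, take $\cO(MJ^2)$ operations. $\hfill\square$

\medskip
\textit{Proof of Lemma \ref{lem:refine}}. Let $\bxi^*$ minimize $\Phi$ over circulations and put $\bzeta^*=\bxi^*-\bxi$. Then $\bm\pi^*=\nabla\Phi(\bxi^*)$ is a tension. Define
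\[
\sigma_a=\sqrt{2G/\nu_a},\qquad\Lambda=8N\kappa G,\qquad Q=512N^4\kappa .
\]
By \eqref{eq:curv}, $G\geq\Phi(\bxi)-\Phi^*\geq\frac12\sum_a\nu_a(\zeta_a^*)^2$. Hence $|\zeta_a^*|\leq\sigma_a$ for every arc.

\textit{Step 1: removing a tension.} Let $T$ be a maximum spanning tree for the weights $\sigma_a$, ignoring directions. Every arc on the tree path between the endpoints of an arc $a$ has weight at least $\sigma_a$. Let $\bm\pi$ be the tension that agrees with $\nabla\Phi(\bxi)$ on $T$, and set
\[
g_a(t)=\varphi_a(\xi_a+t)-\varphi_a(\xi_a)-\pi_at .
\]
Then $g_a(0)=0$, and $\sum_ag_a(\zeta_a)=\Phi(\bxi+\bzeta)-\Phi(\bxi)$ for every circulation $\bzeta$.

On tree arcs, \eqref{eq:curv} gives $|\pi_a-\pi_a^*|\leq\kappa\nu_a\sigma_a=2\kappa G/\sigma_a$. Since $\bm\pi-\bm\pi^*$ is a tension, summing along tree paths gives $|\pi_a-\pi_a^*|\leq2N\kappa G/\sigma_a$ on all arcs. For $|t|\leq2\sigma_a$ we also have $|\varphi_a'(\xi_a+t)-\pi_a^*|\leq3\kappa\nu_a\sigma_a=6\kappa G/\sigma_a$. Therefore
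\begin{equation}\label{eq:lip}
|g_a'(t)|\leq\Lambda/\sigma_a\qquad(|t|\leq2\sigma_a).
\end{equation}

\textit{Step 2: windows.} Let $b_1=\max_a\sigma_a$. Let $b_{l+1}$ be the largest $\sigma_a$ that is at most $b_l/Q$, as long as one exists. The \emph{level} of an arc $a$ is the unique $l$ with $b_l/Q<\sigma_a\leq b_l$. Define the windows
\[
W_l=\{a:\ b_l/Q<\sigma_a\leq Qb_l\}.
\]
Let $\mathcal G_l$ be the multigraph with arc set $W_l$ obtained by contracting the arcs with $\sigma_a>Qb_l$ and deleting those with $\sigma_a\leq b_l/Q$.

Consecutive $b_l$ differ by a factor of at least $Q$, so $[\sigma_a/Q,Q\sigma_a)$ contains at most two of them. Thus every arc lies in at most two windows. Summing a geometric series also gives
\begin{equation}\label{eq:geom}
\sum_{l:\ Qb_l<\sigma_a}b_l\leq2\sigma_a/Q .
\end{equation}
By the path property of $T$, each contracted component is spanned by the tree arcs with $\sigma_a>Qb_l$, and $T\cap W_l$ is a spanning forest of $\mathcal G_l$. The disjoint union of the $\mathcal G_l$ therefore has at most $2N$ arcs, and at most $2\sum_l|T\cap W_l|\leq8o$ of its nodes meet a non-loop arc. All these arcs and their endpoints are listed in $\cO(N\log N)$ operations by sorting and union--find.

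Consider the problem of minimizing
\begin{equation}\label{eq:window}
\Psi(\bm\eta)=\sum_l\sum_{a\in W_l}g_a(\eta_a^l),\qquad\bm\eta^l\text{ a circulation on }\mathcal G_l,\quad|\eta_a^l|\leq\min\{\sigma_a,Nb_l\},
\end{equation}
and let $\Psi^*$ be its optimal value.

\textit{Step 3: the windows capture the available decrease.} Write $\bzeta^*$ as a sum of flows around cycles, each of which agrees in sign with $\bzeta^*$ on all its arcs. Let $\bzeta^l$ be the sum of those cycle flows whose arc of smallest $\sigma_a$ has level $l$. Their total value is at most the sum of $|\zeta_a^*|$ over the arcs of level $l$, hence at most $Nb_l$. So $|\zeta_a^l|\leq\min\{\sigma_a,Nb_l\}$ on every arc. Moreover, $\bzeta^l$ vanishes on the arcs deleted in $\mathcal G_l$. The restrictions of the $\bzeta^l$ to the $W_l$ are therefore feasible for \eqref{eq:window}.

On each arc, the numbers $\zeta_a^l$ have a common sign and sum to $\zeta_a^*$. Convexity and $g_a(0)=0$ give $\sum_lg_a(\zeta_a^l)\leq g_a(\zeta_a^*)$. By \eqref{eq:lip} and \eqref{eq:geom}, the terms of this sum for which $a$ is contracted in $\mathcal G_l$ have total absolute value at most $2N\Lambda/Q$. Summing over the arcs,
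\begin{equation}\label{eq:capture}
\Psi^*\leq\Phi^*-\Phi(\bxi)+2N^2\Lambda/Q .
\end{equation}

\textit{Step 4: solving the window problem.} Measure $\bm\eta^l$ in units of $Nb_l$. All capacities are then at most $1$. By \eqref{eq:lip} and $\sigma_a>b_l/Q$, all costs are $L$-Lipschitz with $L=NQ\Lambda$. Apply Lemma \ref{lem:linear} to the disjoint union of the $\mathcal G_l$ with
\[
\delta=\frac{G}{16L}=\frac1{128N^2Q\kappa}.
\]
Note that $1/\delta$ is a polynomial in $N$ alone. We obtain a feasible $\bm\eta$ with $\Psi(\bm\eta)\leq\frac14\Psi^*+G/16$, using the resources stated in Lemma \ref{lem:refine}.

\textit{Step 5: returning to the network.} Put $\bar\zeta_a=\frac12\sum_{l:\,a\in W_l}\eta_a^l$, so that $|\bar\zeta_a|\leq\sigma_a$. Let $\bzeta$ be the unique circulation that equals $\bar\bzeta$ outside $T$. It is computed in $\cO(N)$ operations. The procedure returns $\bxi^+=\bxi+\bzeta$.

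To estimate $\bzeta-\bar\bzeta$, extend each $\bm\eta^l$ to a circulation on the whole network by routing the imbalances inside each contracted component along $T$. This uses only tree arcs with $\sigma_a>Qb_l$, and puts at most $\sum_{a'\in W_l}|\eta_{a'}^l|\leq N^2b_l$ on each of them. Half the sum of these extensions is a circulation that equals $\bar\bzeta$ outside $T$, so it is $\bzeta$. By \eqref{eq:geom},
\[
|\zeta_a-\bar\zeta_a|\leq N^2\sigma_a/Q\leq\sigma_a .
\]
Since $a$ lies in at most two windows and $g_a(0)=0$, convexity gives $g_a(\bar\zeta_a)\leq\frac12\sum_{l:\,a\in W_l}g_a(\eta_a^l)$. Combining this with \eqref{eq:lip} and \eqref{eq:capture},
\begin{align*}
\Phi(\bxi^+)-\Phi(\bxi)&\leq\tfrac12\Psi(\bm\eta)+N^3\Lambda/Q\\
&\leq-\tfrac18\big(\Phi(\bxi)-\Phi^*\big)+G/32+2N^3\Lambda/Q .
\end{align*}
The last term equals $G/32$. Hence $\Phi(\bxi^+)-\Phi^*\leq\frac78G+\frac1{16}G=\frac{15}{16}G$. $\hfill\square$

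\subsection{Proof of \textit{Theorem \ref{thm:main}}}\label{app:main}
\textit{Proof}. Put $\mu_k=N^{-k}$. We prove by induction that
\begin{equation}\label{eq:inv}
\tfrac14\x^k\leq\x(\mu_k)\leq4\x^k,\qquad\Delta_{\mu_k}(\x^k)\leq N\mu_k .
\end{equation}
By Lemma \ref{lem:path}(b), this implies
\begin{equation}\label{eq:obj}
F(\x^k)-F^*\leq3N\mu_k .
\end{equation}
The case $k=0$ is Lemma \ref{lem:path}(a). Assume \eqref{eq:inv} for $k$. Let $\mu=\mu_{k+1}$, $\bar\bxi=\bxi(\x^k)$ and $\bxi^*=\bxi(\x(\mu))$.

\textit{The minimizer of $\Phi$.} Lemma \ref{lem:path}(c) gives $\x^k/(4N^2)\leq\x(\mu)\leq4N\x^k$. The same bounds hold for the degrees. Since $H=8N^2$,
\begin{equation}\label{eq:inside}
[\xi_a^*/2,\ 2\xi_a^*]\subseteq I_a\quad\text{for every arc }a .
\end{equation}
Let $\mathbf d=\bB\x(\mu)$. On the degree arcs of $i$ we have $\mu\varphi_a'(\xi_a^*)=-1/d_i$. On the pair arcs of $\{i,j\}$, stationarity of $\x(\mu)$ gives $\mu\varphi_a'(\xi_a^*)=1/d_i+1/d_j$. This is the tension with potential $0$ at node $0$, $-1/d_i$ at $i$, and $1/d_i$ at $i'$. Hence $\bxi^*$ minimizes $\Phi$ over circulations, and $\Phi^*=(2/\mu)F_\mu(\x(\mu))$.

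\textit{The initial gap.} We have $F_\mu=\frac1NF_{\mu_k}+(1-\frac1N)F$. By \eqref{eq:inv} and \eqref{eq:obj},
\[
\Delta_\mu(\x^k)\leq\tfrac1N\Delta_{\mu_k}(\x^k)+F(\x^k)-F^*\leq4N\mu_k=4N^2\mu .
\]
So $\Phi(\bar\bxi)-\Phi^*\leq8N^2$. By Lemma \ref{lem:refine}, the inner loop ends with a circulation $\bxi$ such that $\Phi(\bxi)-\Phi^*\leq1/6$.

\textit{The next iterate.} Because $\nabla\Phi(\bxi^*)$ is a tension, $\Phi(\bxi)-\Phi^*=\sum_aD_a(\xi_a)$, where
\[
D_a(t)=\varphi_a(t)-\varphi_a(\xi_a^*)-\varphi_a'(\xi_a^*)(t-\xi_a^*).
\]
Each $D_a$ is convex and nonnegative, and vanishes at $\xi_a^*$. Since $\mu\leq1$, the function $C_a(t)+\log t$ is convex, so $D_a(t)\geq\omega(t/\xi_a^*)$ on $I_a$. Both $\omega(1/2)$ and $\omega(2)$ exceed $1/6$. Together with \eqref{eq:inside}, this forces $\xi_a^*/2\leq\xi_a\leq2\xi_a^*$ on every arc. Hence $\x(\mu)/2\leq\x^{k+1}\leq2\x(\mu)$ and $\varphi_a(\xi_a)=C_a(\xi_a)$.

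By flow conservation at $i$ and $i'$, the degree $(\bB\x^{k+1})_i$ is the mean of $\bxi$ over the two degree arcs of $i$. Convexity of the $C_a$ now gives
\[
(2/\mu)F_\mu(\x^{k+1})\leq\sum_aC_a(\xi_a)=\Phi(\bxi)\leq\Phi^*+1/6 .
\]
Thus $\Delta_\mu(\x^{k+1})\leq\mu/12$, which completes the induction.

Inequality \eqref{eq:main} follows from \eqref{eq:obj} and Proposition \ref{prop:reduce}. The cost per iteration was established in Section \ref{sec:cost}. When all pairs are candidates we have $N>o^2$, which gives the bound on $\|\w^k-\w^*\|$. Finally, $1+\lceil\log(3/\varepsilon)/\log N\rceil$ iterations give $P-P^*\leq\alpha\varepsilon$. $\hfill\square$

\subsection{Proof of \textit{Proposition \ref{prop:grad}}}\label{app:grad}
\textit{Proof}. Let $T$ be a minimum spanning tree for the weights $\nu_a$. Parametrize the circulations $\bar\bxi+\bzeta$ by the coordinates $t_a=\sqrt{\nu_a}\,\zeta_a$, $a\notin T$. On a tree arc $a'$, the value $\zeta_{a'}$ is a signed sum of values $\zeta_a$ with $a\notin T$ and $\nu_a\geq\nu_{a'}$. Hence $\nu_{a'}\zeta_{a'}^2\leq N\|\mathbf t\|^2$ on every arc.

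By \eqref{eq:curv}, $\Phi$ is therefore $1$-strongly convex and $\kappa N^2$-smooth in $\mathbf t$. A gradient step of size $1/(\kappa N^2)$ multiplies $\Phi-\Phi^*$ by at most $1-1/(\kappa N^2)$. The gradient has entries $(\varphi_a'(\xi_a)-\pi_a)/\sqrt{\nu_a}$, where $\bm\pi$ is the tension that agrees with $\nabla\Phi(\bxi)$ on $T$. So a step costs $\cO(N)$ operations. Since $\kappa N^2=\cO(N^{10})$, the gap falls from $8N^2$ to $1/6$ within $\cO(N^{10}\log N)$ steps. This is the only property of the inner loop used in the proof of \eqref{eq:main}. $\hfill\square$

\subsection{Proof of \textit{Theorem \ref{thm:cd}}}\label{app:cd}
\textit{Proof}. Condition on the current state $(\x,\q)$, and let $(\x^+,\q^+)$ be the next state. Define $g_e$ and $\tilde x_e$ by lines 4--5 for \emph{every} $e$. Put
\[
\delta_e=\tilde x_e-x_e,\qquad a_e=\bB_e^T\nabla D(\bar\q)=g_e+1/d_i^*+1/d_j^* .
\]
The last equality uses $h_i'(d_i^*)=-1/d_i^*$, which follows from \eqref{eq:apriori}.

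Since $s_e\ge2$, we have $\ell_i^2+\ell_j^2\leq s_e^2\leq2s_e(s_e-1)$. Smoothness of the $h_i$ therefore gives
\[
\mathbb ED(\q^+)\leq D(\bar\q)+\sum_e\frac{s_e}{S}\Big[\frac{a_e\delta_e}{s_e}+\frac{(\ell_i^2+\ell_j^2)\delta_e^2}{2s_e^2}\Big]\leq D(\bar\q)+\frac1S\sum_e\big[a_e\delta_e+(s_e-1)\delta_e^2\big].
\]
By convexity of $D$ and $D(\mathbf d^*)=0$,
\[
D(\bar\q)+\frac1S\sum_ea_e(x_e^*-x_e)\leq D\Big(\Big(1-\frac1S\Big)\q+\frac{\mathbf d^*}S\Big)\leq\Big(1-\frac1S\Big)D(\q).
\]
Combining the two displays,
\begin{equation}\label{eq:cd1}
\mathbb ED(\q^+)\leq\Big(1-\frac1S\Big)D(\q)+\frac1S\sum_e\big[a_e(\tilde x_e-x_e^*)+(s_e-1)\delta_e^2\big].
\end{equation}

The point $\tilde x_e$ minimizes $(c_e+g_e)t+t^2/2+(s_e-1)(t-x_e)^2$ over $t\geq0$. Its optimality condition and that of $\x^*$ give
\[
\big(c_e+g_e+\tilde x_e+2(s_e-1)\delta_e\big)(\tilde x_e-x_e^*)\leq0\leq\big(c_e-1/d_i^*-1/d_j^*+x_e^*\big)(\tilde x_e-x_e^*).
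\]
Subtract, and use $2\delta_e(\tilde x_e-x_e^*)=\delta_e^2+(\tilde x_e-x_e^*)^2-(x_e-x_e^*)^2$. This yields
\begin{equation}\label{eq:cd2}
a_e(\tilde x_e-x_e^*)+(s_e-1)\delta_e^2\leq(s_e-1)(x_e-x_e^*)^2-s_e(\tilde x_e-x_e^*)^2 .
\end{equation}
The sampling rule gives
\begin{equation}\label{eq:cd3}
\mathbb E\|\x^+-\x^*\|^2=\|\x-\x^*\|^2+\frac1S\sum_es_e\big[(\tilde x_e-x_e^*)^2-(x_e-x_e^*)^2\big].
\end{equation}
Inserting \eqref{eq:cd2} in \eqref{eq:cd1} and adding \eqref{eq:cd3}, we get $\mathbb EV(\x^+,\q^+)\leq(1-1/S)V(\x,\q)$. The rate per iteration follows from $(1-1/S)^p\leq e^{-1/(2\bar\ell)}$.

For the starting point $\mathbf 0$ we have $D(\mathbf 0)=\sum_i\log(\ell_id_i^*)\leq\sum_i\ell_id_i^*$. Since $s_e\le2(1+c_e)$, \eqref{eq:apriori} gives
\[
\sum_i\ell_id_i^*=\sum_es_ex_e^*\leq2\sum_e(1+c_e)x_e^*\leq2\sqrt{po}+2o .
\]
Hence $V_0\leq3o+2\sqrt{po}\leq4o+p\leq2N$. The operation count follows from Section \ref{sec:cost}. $\hfill\square$

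\subsection{Proof of \textit{Theorem \ref{thm:lower}}}\label{app:lower}
\textit{Proof}. Split the nodes into two groups of size $b=o/2$. Let the rows of $\mathbf X_{\mathcal O}$ be the vertices of two regular simplices, one per group, that lie in orthogonal subspaces, are centered at the origin, and have squared circumradius $R$. Then $c_e=R$ between the groups and $c_e=R+R/(b-1)$ within a group. So $\bar\ell=1+R$.

Let $s>0$ solve $R+s=2/(bs)$, and put $\lambda=1/(bs)>R/2$. Then $s<2/(bR)<R/(b-1)$, so $2\lambda=R+s<c_e$ within the groups. By \eqref{eq:kkt}, $\w^*$ equals $s$ between the groups and $0$ within them.

With $\gamma=\gamma_*+\gamma_{2,1}>2$, inequality \eqref{eq:trace} gives $2\tr\bK+\Gamma(\bK)\geq(1-2/\gamma)\Gamma(\bK)$. Hence every solution has $\bK=\mathbf 0$ and $r=0$. Then $v_2>0$ forces $\lambda_1=0$, and $\bm\lambda_2=\lambda\mathbf 1$. So the KKT point $\y^*$ is unique. It is a fixed point of \eqref{eq:glopss}. We may assume $\varrho<1$, and we perturb $\y^*$ in two ways. Note that
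\[
\operatorname{prox}_{(\tau_1/\rho)f_1}(\mathbf t)=\frac{[\mathbf t-(\tau_1/\rho)\mathbf c]_+}{1+\tau_1/\rho}.
\]

First, add to $\w^*$ a small vector $\bm\delta$ that alternates in sign, with constant magnitude, around a four-cycle of edges between the groups. Then $\bB\bm\delta=\mathbf 0$ and $\z^T\bm\delta=0$, so $\bM_1\bm\delta=\mathbf 0$. One iteration gives $\w^+=\w^*+\bm\delta/(1+\tau_1/\rho)$ and changes nothing else. Hence
\begin{equation}\label{eq:mode1}
1-\varrho\leq\tau_1/\rho .
\end{equation}

Second, let $\bm\chi$ be $+1$ on one group and $-1$ on the other. Add $t_1\bm\chi$ to $\mathbf u^*$ and $t_2\bm\chi$ to $\bm\lambda_2^*$, with $t_1,t_2$ small. The vector $\bB^T\bm\chi$ vanishes between the groups. Within the groups, the strict inequality $2\lambda<c_e$ keeps the weights at zero. Thus $\w^+=\w^*$. The updates of $\bK$, $\mathbf v$ and $\lambda_1$ involve only the first row of \eqref{eq:split}, so these variables do not move either. The remaining updates satisfy
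\[
-\frac{\mathbf 1}{\mathbf u^+}+\frac\rho{\tau_2}(\mathbf u^+-\mathbf u)+\rho(\mathbf u-\mathbf u^*)+\bm\lambda_2=\mathbf 0,\qquad\bm\lambda_2^+=\bm\lambda_2+\rho(\mathbf u^+-\mathbf u^*).
\]
This map is smooth. Its derivative at $\y^*$ preserves our two-dimensional space of perturbations and acts on it by
\[
\lambda^2t_1^++\frac\rho{\tau_2}(t_1^+-t_1)+\rho t_1+t_2=0,\qquad t_2^+=t_2+\rho t_1^+ .
\]
By hypothesis this linear map has norm at most $\varrho$, so its eigenvalues have modulus at most $\varrho$. Writing an eigenvalue as $1-\eta$, the characteristic equation becomes
\[
(\lambda^2+\rho/\tau_2)\eta^2-(\lambda^2+2\rho)\eta+\rho=0 .
\]
The reciprocals of its two roots sum to $\lambda^2/\rho+2$, so one root has $|\eta|\leq2\rho/\lambda^2$. Therefore
\begin{equation}\label{eq:mode2}
1-\varrho\leq2\rho/\lambda^2\leq8\rho/R^2 .
\end{equation}
The first row of $\bM_1$ is $\mathbf c^T$, so $\tau_1<1/\|\mathbf c\|^2\leq1/(pR^2)$. Multiplying \eqref{eq:mode1} and \eqref{eq:mode2} gives
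\[
(1-\varrho)^2\leq\frac{8}{pR^4}\leq\frac{16}{(o-1)^2R^4},
\]
which is the claim. $\hfill\square$

\subsection{Proof of \textit{Proposition \ref{prop:query}}}\label{app:query}
\textit{Proof}. A regular simplex realizes $\mathbf c=\mathbf 1$. By symmetry and \eqref{eq:kkt}, all optimal weights then equal the number $s>0$ with $1+s=2/((o-1)s)$. Thus $s\leq2/11$.

Now move vertex $j$ onto vertex $i$. This changes the single entry $c_{\{i,j\}}$ to $0$. By symmetry, the reciprocal optimal degrees have one value $a$ at $i$ and $j$, and one value $b$ elsewhere. By \eqref{eq:kkt}, $w^*_{\{i,j\}}=2a$ and $1/b\geq(o-3)(2b-1)$. The latter implies $b\leq\frac12+\frac1{o-3}$. If $a+b\leq1$, then $\{i,j\}$ is the only edge at $i$, so $1/a=2a$ and $w^*_{\{i,j\}}=\sqrt2$. Otherwise $w^*_{\{i,j\}}>2-2b\geq7/9$.

In both cases the two solutions are more than $1/2$ apart. The algorithm therefore distinguishes $\mathbf c=\mathbf 1$ from each of the $p$ vectors with one entry set to zero. Runs on $\mathbf 1$ and on such a vector coincide until that entry is read. So on input $\mathbf 1$ each entry is read with probability at least $1/3$, and at least $p/3$ entries are read in expectation. $\hfill\square$

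\end{document}
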